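# Square-Root Inference under the Same Score Assumptions: Audited Flows for Quantized Transition Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Transition Diffusion (QTD; Huang et al., 2025) samples a $d$-dimensional continuous distribution by running a discrete diffusion on binary codes. It reaches total variation (TV) error $O(\epsilon)$ with $O(d\ln^2(d/\epsilon))$ expected score evaluations. We keep its quantizer, forward process, trained score and assumptions, and replace only the sampler. The expected cost becomes $\tilde O(\sqrt d+d\sqrt\epsilon)$, which is $\tilde O(\sqrt d)$ for $\epsilon\le1/d$. More generally, a score entropy loss of $\epsilon_{\rm score}^2$ gives cost
$$\tilde O\Big(\sqrt d+d\min\Big\{\frac{\epsilon_{\rm score}^2}{\epsilon^2},\frac{\epsilon_{\rm score}}{\sqrt\epsilon}\Big\}\Big).$$
The underlying result holds for every distribution on the hypercube. There, at fixed $\epsilon$, we prove that the trade-off between queries and score error is optimal up to logarithms. The sampler follows a balanced probability flow whose moves flip many bits per query. A rarely executed audit then removes the first-order amplification of the score error.

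## 1 Introduction

The inference cost of a diffusion model is measured by its number of score evaluations. Chen and Ying (2024) showed that uniformization samples on the $n$-dimensional hypercube with $\tilde O(n)$ evaluations. Huang et al. (2025) removed their boundedness assumption on the learned score and carried the guarantee to continuous data. Later bounds for uniform discrete diffusion scale with the dual total correlation, which can be of order $n$ (Dmitriev et al., 2026; Chen and Wang, 2026). For the special family of random empirical measures, Chen and Wang (2026) prove an $\tilde O(\sqrt n/\epsilon^2)$ upper bound and, following Xun and Price (2026), an $\tilde\Omega(\sqrt n)$ lower bound.

For Gaussian diffusion, Chen et al. (2026a) obtained $\tilde O(d)$ evaluations. Two recent papers improve this to $\tilde O(\sqrt d+d\epsilon_{\rm score}^2/\epsilon^2)$ and prove optimality in Hellinger distance (Chen et al., 2026b; arXiv:2612.27482). Two obstacles separate these results from an improvement of the QTD theorem.

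**(1) The hypercube has no probability flow ODE.** The Gaussian samplers extrapolate a smooth trajectory. The discrete reverse process makes at least order $n$ random jumps, and each can change the score.

**(2) Acceleration amplifies score error.** QTD assumes only $\epsilon_{\rm score}=\tilde O(\epsilon)$. At that accuracy the accelerated Gaussian bounds are still linear in $d$.

Our contributions are as follows.

- Under the hypotheses of the QTD theorem, we reach the same TV error with $\tilde O(\sqrt d+d\sqrt\epsilon)$ expected evaluations.
- For any distribution on the hypercube and any $\eta\in[n^{-1/2},1/2]$, we construct a flow with cost $\tilde O(\eta n)$ that amplifies the score entropy loss by only $\tilde O(1/\eta)$.
- We introduce an audit, run with probability $\eta$, that makes the amplified part of the TV error quadratic in $\epsilon_{\rm score}$.
- We prove a matching lower bound $\tilde\Omega(\sqrt n+n\epsilon_{\rm score}^2)$ at fixed accuracy.

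Several ideas come from elsewhere. Trading queries for robustness through a noise parameter is due to Chen et al. (2026b). Bounding posterior covariances by telescoping in time follows Benton et al. (2024). The decomposition over scales is in the spirit of multilevel Monte Carlo (Giles, 2008). The audit combines forward–backward path weights (Neal, 2001) with the squeeze principle of rejection sampling (Devroye, 1986). The lower bound adapts the random codes of Xun and Price and the likelihood cutoff of the two Gaussian papers above.

## 2 Preliminaries

**Problem setup.** Let $q_*$ be a distribution on $\{\pm1\}^n$. The forward process $Y_t$ starts at $X\sim q_*$, flips each bit at rate one, and has law $q_t$. For bits $b,b'$, put
$$P_s(b,b')=\frac{1+bb'e^{-2s}}2,\qquad k_s(b,b')=\frac{P_s(-b,b')}{P_s(b,b')}=(\tanh s)^{bb'} .$$
Then $\partial_s\ln P_s=k_s-1$. On vectors, $P$ is the product over coordinates, and each coordinate may have its own duration. All other vector operations are coordinatewise. **A sum without an index runs over the $n$ coordinates.** We write $y^i$ for $y$ with bit $i$ flipped.

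**Reverse process.** The reverse process flips bit $i$ at rate $r_t(y)[i]=q_t(y^i)/q_t(y)$. This score satisfies
$$r_t(y)=\mathbb E[k_t(X,y)\mid Y_t=y],\qquad \partial_t\ln q_t(y)=\sum(r_t(y)-1).$$
One query returns the learned vector $\hat r_t(y)$. Its score entropy at time $t$ is
$$\ell(t)=\mathbb E\sum D\big(r_t(Y_t)\,\|\,\hat r_t(Y_t)\big),\qquad D(a\|b)=a\ln\frac ab-a+b\ge(\sqrt a-\sqrt b)^2 .$$
We project $\hat r_t$ onto $[\tanh t,\coth t]$, which cannot increase $\ell$. We count queries only, and allow exact real computation between them.

**Parameters.** Let $0<\epsilon\le1/20$ and $T=\ln(n/\epsilon)$. Suppose $\int_0^T\ell\le\epsilon_{\rm score}^2$ for a known $\epsilon_{\rm score}\le\epsilon/T$. Set
$$\chi=\frac{T\epsilon_{\rm score}}\epsilon\le1,\qquad \eta=\max\big\{n^{-1/2},\min\{\chi^2,\chi\sqrt\epsilon\}\big\},\qquad T_1=T-1,\qquad \Xi=C_0T^2,$$
where $C_0$ is a large universal constant. At time $t$, let
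$$\tau=\min\{t,1\},\qquad \nu=\eta n/\tau,\qquad M=1/(\eta\tau)\le\nu,\qquad\lambda_0=\Xi\nu .$$
The symbols $\lesssim$ and $\asymp$ hide universal constants. For finite measures, $|\mu|$ is the total mass and $\mathrm{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We assume that $n\ge4$ and that $T$ exceeds a universal constant. Appendix G treats the remaining cases.

## 3 The Audited Flow Sampler

### 3.1 Histogram Approximation

We use the QTD quantizer. With $m_0,H,\sigma$ from Assumptions [A1]–[A3] of Section 4, take
$$L=\sigma\sqrt{2\ln(2d/\epsilon)},\qquad l=\frac{\epsilon}{2H(L\sqrt d+d+\sqrt{dm_0})},\qquad K=\frac{2L}l,\tag{1}$$
decreasing $l$ to make $K\ge2$ a power of two. Split $[-L,L]^d$ into cells of side $l$, and encode each cell by $n=d\log_2K$ bits. Let $q_*$ be the law of the code of a sample from $p_*$ conditioned on the cube. Let $\bar p_*$ be the law of a uniform point in a cell drawn from $q_*$.

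**Lemma 3.1** (cf. Huang et al., 2025). *Under [A1]–[A3], $\mathrm{TV}(p_*,\bar p_*)\le2\epsilon$.*

The proof is in Appendix B.

### 3.2 Multiscale Anchors

Fix $t\in[\eta,T_1]$ and a point $y$. We predict $r_t(y)$ from noisy copies of $y$, called *anchors*. A prediction stays fixed when $y$ moves and its anchor does not, so it can drive many flips without new queries.

Let $s_j=2^{-j}\tau$. Let $m\ge1$ be the least index with $s_m\le\eta$, and let $J=m+\lceil\log_2(1/\eta)\rceil$. Then $s_m\ge\eta/2$, $s_J\asymp\eta^2$ and $m<J\lesssim T$. Levels $1,\dots,m$ are *coarse* and later levels are *fine*.

Set $h_0=s_0$, $v_0=0$ and $\beta_0=1$, and draw $a_0\sim P_{h_0}(y,\cdot)$. Write $z_j=1/\hat r_{t+s_j}(a_j)$. For $j=1,\dots,J$, do the following.

1. **Coefficients.** If $j\le m$, set $v_j=z_{j-1}$ and $\beta_j=1$, and call every coordinate *active*. If $j>m$, call a coordinate active when
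$$\max\{z_{k-1}/z_{k-2},\,z_{k-2}/z_{k-1}\}\le1+s_k/\eta\quad\text{for all }m<k\le j .$$
On these coordinates set
$$v_j=v_{j-1}\max\{1,z_{j-1}/z_{j-2}\},\qquad\beta_j=\beta_{j-1}\max\{1,z_{j-2}/z_{j-1}\},$$
and leave the others unchanged. In both cases put $u_j=v_j-v_{j-1}$ and $b_j=\beta_j-\beta_{j-1}$.

2. **Anchor.** Set $h_j=s_j+\sum_{1\le k<j}\theta_ku_k/\lambda_k$ if $j\le m+1$, and $h_j=s_j$ otherwise. Draw $a_j$ from the bridge law
$$P_{h_j}(y,a_j)\,P_{h_{j-1}-h_j}(a_j,a_{j-1})\big/P_{h_{j-1}}(y,a_{j-1}).$$

3. **Rate and clock.** Set
$$\lambda_j=\Xi\Big(\nu+\frac{\eta\tau}{s_j^2}\sum u_j^2\mathbf 1[a_j\ne a_{j-1}]+\frac\eta{s_j}\sum b_j^2\Big).$$
If $j\le m$, draw an independent *clock* $\theta_j\in[0,1]$ with density $2(1-\theta)$.

Since $\sum_{j>m}s_j/\eta\le1$, we have
$$1\le\beta_j\le e,\qquad0\le v_j\lesssim1/\tau,\qquad|u_j|\lesssim s_jM,\qquad0\le b_j\lesssim s_j/\eta.\tag2$$
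Also $v_j/\beta_j=z_{j-1}$ on active coordinates, and $u_j\ge0$ at fine levels. Each shift $|u_k|/\lambda_k$ is $O(\eta/\Xi)$. Hence $|h_j-s_j|\le s_j/8$, and all bridges are well defined.

A *state* consists of $t$, $y$, the anchors and the clocks. Let $\pi$ be the measure $q_t(y)\,dt$ on $(\eta,T_1)\times\{\pm1\}^n$, extended by this construction. Expectations at fixed $t$ refer to this law. Write $r=r_t(y)$ and
$$\Phi_j=\mathbb E\sum(\sqrt{z_jr}-1)^2,\qquad\Theta=T\nu+\eta\sum_{j=0}^{J-1}\Phi_j/s_j .$$

**Lemma 3.2.** $\int_\eta^{T_1}\Theta\,dt\lesssim\eta nT^2$.

This says that the anchors predict well on average. The proof is in Appendix C.

### 3.3 Balanced Moves

Define
$$\kappa_j=k_{h_j}(y,a_j),\qquad\kappa'_j=k_{h_{j-1}-h_j}(a_j,a_{j-1}),\qquad G_j(\kappa)=\sum\big[\beta_j-v_jr+(v_j-\beta_jr)\kappa\big],$$
with $\kappa_{-1}=1$ and $G_{-1}=G_0$.

Each of the first four moves below has a base rate $\Lambda$ and an imbalance $g$ that is affine in $r$. Let $\hat g$ be $g$ with $\hat r_t(y)$ in place of $r$, and let $\bar g$ be the projection of $\hat g$ onto $[-\Lambda/2,\Lambda/2]$. The *ideal rate* is $\alpha=\Lambda-g$, which may be negative. The *implemented rate* is $\hat\alpha=\Lambda-\bar g$. All redrawing uses the conditional laws of Section 3.2.

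1. **Time move.** Here $g=\sum(r-1)$ and $\Lambda=\lambda_0$. Decrease $t$ at unit speed, stop with hazard $\lambda_0(t)$, and redraw all anchors and clocks. If $t$ reaches $\eta$, exit with the point $x=y$.

2. **Coarse move.** Here $g=\sum_{j=1}^m\sum u_j(r-\kappa'_{j+1})$ and $\Lambda=\sum_{j=1}^m\lambda_j/(1-\theta_j)$. Hold $t,a_0,\dots,a_{m+1}$ fixed. Decrease each $\theta_j$ at speed $\lambda_j$, which changes the lags $h_j$, while flipping the bits of $y$ at the current rates $v_m\kappa_{m+1}$. When a clock reaches zero, reset it uniformly in $[0,1]$, redraw all later variables, and stop.

3. **Fine move $j>m$.** Here $g=\sum[u_j(r-\kappa_j)+b_j(r\kappa_j-1)]$ and $\Lambda=\lambda_j$. Flip the bits of $y$ at the current rates $u_j\kappa_j+b_j$ for an exponential time of rate $\lambda_j$. Then redraw the anchors after $a_j$.

4. **Refresh $j\in\{0,\dots,J\}$.** Here $\Lambda=\lambda_0+2|\hat g|$ and
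$$g=G_{j-1}(\kappa_{j-1})-G_{j-1}(\kappa_j)+\mathbf 1[2\le j\le m+1]\sum u_{j-1}(\kappa'_j-\kappa_{j-1}).$$
Redraw $a_j$ from its conditional law reweighted by $\Lambda$. This weight needs no new query. Then redraw all later variables.

5. **Flip $i$.** Flip bit $i$ of $y$ and keep everything else. Put $A=v_J+\beta_J\kappa_J$, $A'=\beta_J+v_J\kappa_J$ and $f=Ar-A'$. The vector of ideal rates is $\alpha=f_++\frac\eta\tau(Ar+A')$. The implemented rates use $\hat r$ in place of $r$.

Moves 1–3 are called *runs*. The clocks let the signed corrections $u_1,\dots,u_m$ act together through the nonnegative vector $v_m$. Every move costs $O(T)$ queries, all made to set up the next state.

An *edge* is the full record of one move, from its tail state to its head state. An extra node $\dagger$ serves as both entrance and exit. Define a measure $F$ on edges by drawing the tail from $\hat\alpha\pi$ and executing the move, summed over moves. Add a unit mass of edges from $\dagger$ that execute a time move from $T_1$ with $y$ uniform. Define the signed measure $R=R_+-R_-$ in the same way, using $\alpha$ and $y\sim q_{T_1}$. The subscripts "out" and "in" denote tail and head marginals.

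**Lemma 3.3.** *The measure $R$ is balanced: $R_{\rm in}=R_{\rm out}$.*

**Lemma 3.4.** *There is a nonnegative edge measure $B$, whose edges into $\dagger$ have exit-point law $q_\eta$, such that*
$$\mathrm{Hel}^2(F,R_+)+\mathrm{Hel}^2(B,R_+)+|R_-|\lesssim\mathcal E:=T\epsilon_{\rm score}^2/\eta+\epsilon^4/n^2 .$$
*Moreover, $|F|\lesssim\eta nT^4$, and the number of flips inside runs has $R_+$-integral $O(nT^2)$.*

The proofs are in Appendices D and E. Since $\eta\ge\chi^2$ or $\eta\ge\chi\sqrt\epsilon$,
$$\mathcal E\lesssim\epsilon/T,\qquad\min\{\sqrt{\mathcal E},\mathcal E/\eta\}\lesssim\epsilon/\sqrt T.\tag3$$

### 3.4 The Audit

Let $\overrightarrow F$ be the law of the path that starts at $\dagger$, repeatedly draws an edge from $F$ given its tail, and stops on returning to $\dagger$. Define $\overleftarrow B$ likewise, building the path backward from heads. Paths that never return count as one failure outcome.

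We can sample from $\overrightarrow F$, whereas $\overleftarrow B$ has the correct exit law. Let $W=d\overleftarrow B/d\overrightarrow F$ be the density of the absolutely continuous part.

**Lemma 3.5.** *Given a path drawn from $\overrightarrow F$, there is a randomized estimate $\tilde W$, using $N_a$ queries, such that*
$$\mathbb E\min\{1,|\ln(\tilde W/W)|\}\lesssim\epsilon/T,\qquad\mathbb E\min\{N_a,nT^6/\epsilon\}\lesssim nT^5 .$$

Appendix F constructs this estimate. Its cost is nearly linear, but $W$ is usually so close to one that it is rarely needed.

**Algorithm 1: Inference with an audited flow.**

1. Draw $y$ uniformly and execute a time move from $T_1$. Then choose moves with probabilities proportional to $\hat\alpha$ until the walk exits at a point $x$.
2. With probability $1-\eta$, accept $x$. Otherwise compute $\tilde W$ and let $w$ be its projection onto $[1-\eta/2,1+\eta/2]$. Accept with probability $[(1-\eta/2)w-(1-\eta)]/\eta$. On rejection, return to step 1.
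3. From $x$, simulate the reverse process from time $\eta$ to time $\epsilon/n$ by truncated uniformization (Huang et al., 2025). Use Poisson rate $U_t=C_0(n+T/\tau)$ and flip rates $\hat r_t\min\{1,U_t/\sum\hat r_t\}$. Return the resulting code.

If a walk exceeds $\eta nT^5/\epsilon$ moves, or an audit exceeds $nT^6/\epsilon$ queries, abort with an arbitrary code. For continuous data, output a uniform point of the encoded cell.

## 4 Theoretical Results

**General assumptions.** These are the assumptions of Huang et al. (2025).

- **[A1]** $\mathbb E_{p_*}\|x\|^2\le m_0$.
- **[A2]** $\|\nabla^2\ln p_*\|\le H$.
- **[A3]** $\mathbb E_{p_*}e^{\langle u,x\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.
- **[A4]** $\int_0^T\ell(t)\,dt\le\epsilon_{\rm score}^2$.

**Theorem 4.1.** *Let $0<\epsilon\le1/20$ and $T=\ln(n/\epsilon)$. Suppose [A4] holds with $\epsilon_{\rm score}=\chi\epsilon/T$, where $\chi\le1$.*

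*(a) For every $q_*$ on $\{\pm1\}^n$, one can sample within TV distance $3\epsilon$ of $q_*$ using*
$$O\Big(T^5\big(\sqrt n+n\min\{\chi^2,\chi\sqrt\epsilon\}\big)\Big)$$
*score evaluations in expectation.*

*(b) Under [A1]–[A3], with the quantizer (1) and $n=d\log_2K$, the same number of evaluations gives an output law $\hat p$ with $\mathrm{TV}(p_*,\hat p)\le5\epsilon$.*

The case $\chi=1$ has the horizon, score accuracy and error tolerance of the QTD theorem. Its cost is $\tilde O(\sqrt d+d\sqrt\epsilon)$. The parameters $H,\sigma,m_0$ enter only through $\log_2K$.

| Result | Score | Complexity for TV error $O(\epsilon)$ | At $\epsilon_{\rm score}=\tilde\Theta(\epsilon)$, $\epsilon\le1/d$ |
|---|---|---|---|
| Huang et al. (2025) | QTD | $\tilde O(d)$ | $\tilde O(d)$ |
| Chen et al. (2026a) | Gaussian | $\tilde O(d)$ | $\tilde O(d)$ |
| Chen et al. (2026b); arXiv:2612.27482 | Gaussian | $\tilde O(\sqrt d+d\epsilon_{\rm score}^2/\epsilon^2)$ | $\tilde O(d)$ |
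| Theorem 4.1 | QTD | $\tilde O(\sqrt d+d\min\{\epsilon_{\rm score}^2/\epsilon^2,\epsilon_{\rm score}/\sqrt\epsilon\})$ | $\tilde O(\sqrt d)$ |

The Gaussian rows concern an early-stopped target and an $L^2$ score error. Their trade-off is proved optimal in Hellinger distance, whereas the gain from the audit is a gain in TV.

**Theorem 4.2.** *Fix $a\ge1$, let $n$ be large, and let $n^{-a}\le\epsilon_{\rm score}\le1$. Suppose an algorithm reaches TV error $1/4$ for every pair $(q_*,\hat r)$ on $\{\pm1\}^n$ with $\int_0^\infty\ell\le\epsilon_{\rm score}^2$. On some such pair, its expected number of queries is*
$$\Omega_a\big(\sqrt{n/\ln n}+n\epsilon_{\rm score}^2/\ln n\big).$$

Thus Theorem 4.1(a) is optimal up to logarithms at fixed $\epsilon$. In particular, at $\chi=1$ a polynomial speedup is possible only when $\epsilon$ is small. The proofs are in Appendices G and H.

## 5 Conclusion and Limitation

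A trained QTD model supports high-accuracy sampling with $\tilde O(\sqrt d)$ expected evaluations, under the assumptions that previously gave a nearly linear bound.

We do not know whether the term $d\sqrt\epsilon$ is optimal. At constant $\epsilon$ and $\chi=1$, our logarithmic factors are worse than those of the original sampler, which should then be used. Theorem 4.2 concerns general hypercube distributions, and we have not embedded its instances in the class [A1]–[A3]. The sampler has not been tested experimentally.

## Appendix A. Technical Lemmas

A quantity is *negligible* if it is at most $(\epsilon/n)^{C_1}$, where $C_1$ can be made any fixed constant by enlarging the hidden constants. We choose $C_0$ afterward. Every variable that we integrate over a negligible event is bounded by a fixed power of $n/\epsilon$.

We use Bernstein's inequality in the following form. If the $\xi_i$ are independent, $|\xi_i|\le b$ and $\sum\mathbb E\xi_i^2\le V$, then outside a negligible event
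$$\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|\lesssim\sqrt{TV}+Tb .$$
For nonnegative summands, the sum and its mean are then each at most twice the other plus $O(Tb)$.

For bounded $\varphi\ge0$, the inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ gives
$$\mathbb E_P\varphi\le2\mathbb E_{P'}\varphi+2\|\varphi\|_\infty\mathrm{Hel}^2(P,P').\tag4$$

**Lemma A.1.** *Let $P,P'$ be laws of stopped jump processes with the same initial law and deterministic motion, and with jump intensity measures $\lambda,\lambda'$. Then $\mathrm{Hel}^2(P,P')\lesssim h:=\mathbb E_P\int\mathrm{Hel}^2(\lambda_s,\lambda'_s)\,ds$.*

*Proof.* Let $P''$ have intensity $\lambda''=\max\{\lambda',\lambda/2\}$. Girsanov's formula gives $\mathrm{KL}(P\|P'')\lesssim h$. Call a jump bad if $\lambda'<\lambda/2$ at that jump. A bad jump occurs with probability $O(h)$ under $P$, and hence under $P''$ by (4). On paths with no bad jump, $P'\ge P''$. Therefore $\mathrm{TV}(P',P'')\lesssim h$, and the triangle inequality finishes the proof. ∎

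**Lemma A.2.** *Let $R$ be a finite balanced signed edge measure with $R_{\rm out}(\dagger)=1$. Form $\bar R$ from $R_+$ by adding, for each edge of $R_-$, dummy edges from its head to $\dagger$ and from $\dagger$ to its tail. The forward and backward path laws of $\bar R$ coincide; call this law $\mathsf R$. Its expected edge counts are at most $\bar R$. For every finite nonnegative $F'$,*
$$\mathrm{Hel}^2(\overrightarrow{F'},\mathsf R)+\mathrm{Hel}^2(\overleftarrow{F'},\mathsf R)\lesssim\mathrm{Hel}^2(F',R_+)+|R_-| .$$

*Proof.* The measure $\bar R$ is nonnegative and balanced, and $\bar R_{\rm out}(\dagger)\ge1$. After normalization, it is the one-step law of a stationary Markov chain. Both path laws describe an excursion of this chain from $\dagger$. The cycle formula bounds the expected edge counts by $\bar R/\bar R_{\rm out}(\dagger)$.

Run the two forward walks in continuous time, with rates obtained by disintegrating $\bar R$ and $F'$ against $\mu=\bar R_{\rm out}+F'_{\rm out}$. The first walk has occupation measure at most $\mu$. Lemma A.1 bounds the squared distance by $O(\mathrm{Hel}^2(F',\bar R))$, and the dummy edges have mass $2|R_-|$. The backward case is symmetric. ∎

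## Appendix B. Proof of Lemma 3.1

Write $p_*\propto e^{-f_*}$. Integration by parts gives $\mathbb E\|\nabla f_*\|^2\le Hd$ and $\mathbb E\langle x,\nabla f_*\rangle=d$. By Cauchy–Schwarz, $d\le Hm_0$, and so
$$\sum_{i=1}^d\|\partial_ip_*\|_1\le d\sqrt H\le H\sqrt{dm_0}\le\epsilon/(2l).$$
Extend the grid to $\mathbb R^d$. Averaging over grid intervals in direction $i$ is an $L^1$ contraction, and it changes $p_*$ by at most $l\|\partial_ip_*\|_1$. Averaging over cells therefore changes $p_*$ by at most $\epsilon/2$ in $L^1$.

Conditioning the averaged density on the cube yields $\bar p_*$. By [A3], this costs at most $2de^{-L^2/(2\sigma^2)}=\epsilon$ in TV. ∎

## Appendix C. Proof of Lemma 3.2

### C.1 Identities for the anchors

Fix $t$. Let $\mathcal F_j$ be generated by the anchors and clocks up to level $j$. The bridge densities telescope, so $(X,y,\mathcal F_j)$ has density
$$q_*(X)P_t(X,y)P_{h_j}(y,a_j)\prod_{k=1}^jP_{h_{k-1}-h_k}(a_k,a_{k-1})\prod_{k=1}^{j\wedge m}2(1-\theta_k).\tag5$$
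Given $(X,\mathcal F_j)$, the coordinates of $(y,a_{j+1})$ are independent.

We can realize the construction on one forward path, with $y=Y_t$ and $a_j[i]=Y_{t+h_j[i]}[i]$. Indeed, once the values of the clocks and anchors are fixed, all observation times are deterministic, and the ordinary Markov property gives (5).

Put $\rho=k_t(X,y)$ and $\rho_j=k_{t+h_j}(X,a_j)$. The conditional mean of $\rho$ given the state is $r$. The entries of $\rho,\rho_j,r,\hat r,z_j$ lie between constant multiples of $\tau$ and $1/\tau$. Also $\kappa_j,\kappa'_j\lesssim1/s_j$.

A bit flip commutes with $P_s$. Hence, along a bridge, the mean of $k$ over a subinterval equals $k$ over the whole interval. This gives
$$\mathbb E[\kappa_j\mid y,\mathcal F_{j-1}]=\mathbb E[\kappa'_j\mid y,\mathcal F_{j-1}]=\kappa_{j-1},\qquad\mathbb E[\kappa_0\mid y]=1,\tag6$$
$$\mathbb E[\rho\mid X,\mathcal F_j]=\mathbb E[\kappa_j\mid X,\mathcal F_j]=\mathbb E[\kappa'_{j+1}\mid X,\mathcal F_j]=\rho_j.\tag7$$
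Directly from (5),
$$\mathbb E[\rho\kappa_j\mid X,\mathcal F_j]=1,\qquad\mathbb P(a_j[i]\ne a_{j-1}[i]\mid X,\mathcal F_{j-1})\asymp s_j\rho_{j-1}[i].\tag8$$
Finally, let $\varphi$ be a scalar function with $\mathcal F_j$-measurable coefficients. The substitution $y\mapsto y^i$ gives, in each coordinate,
$$\mathbb E[\kappa_j\varphi(r)]=\mathbb E[r\varphi(1/r)].\tag9$$

### C.2 The rates dominate the variances

Put $V_j=s_j^{-1}\sum(u_j^2\rho_j+b_j^2/\tau)$. Given $(X,\mathcal F_{j-1})$, the vector $u_j$ is fixed. By (2), (8) and Bernstein's inequality, outside a negligible event,
$$s_j\sum u_j^2\rho_{j-1}\lesssim\sum u_j^2\mathbf 1[a_j\ne a_{j-1}]+Ts_j^2M^2 .$$
Moreover, $\rho_j\lesssim\rho_{j-1}+\mathbf 1[a_j\ne a_{j-1}]/s_j$. The definition of $\lambda_j$ then gives
$$V_j+TM^2\lesssim TM\lambda_j/\Xi,\qquad M\le\lambda_j/\Xi.\tag{10}$$

### C.3 The clocks change the anchor law by a bounded factor

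Fix $j\le m+1$. Let $\mathbb P_0$ be the law of $(X,\mathcal F_j)$ with every lag $h_k$ replaced by $s_k$. Let $Z$ be the density of the actual law with respect to $\mathbb P_0$. We claim that
$$\mathbb E_0(Z-3)_+\text{ is negligible.}\tag{11}$$

For $1\le k<j$, let $\mathbb P_k$ keep only the shifts with index at most $k$. Passing from $\mathbb P_{k-1}$ to $\mathbb P_k$ shortens the gap between $a_k$ and $a_{k+1}$ by $\theta_ku_k/\lambda_k$. It lengthens the gap between $X$ and $a_j$ by the same vector.

Given $(X,\mathcal F_k)$, both laws are products over coordinates. Their coordinatewise log ratio $\xi$ satisfies
$$|\xi|\lesssim\frac{|u_k|}{\lambda_k}\Big(1+\frac{\mathbf 1[a_{k+1}\ne a_k]}{s_k}+\frac{\mathbf 1[a_j\ne X]}\tau\Big)\lesssim\frac1\Xi .$$
Under $\mathbb P_k$, the two indicators have conditional means $O(s_k\rho_k)$ and $O(\tau\rho_k)$. On the event (10), it follows that $\sum\mathbb E\xi^2\lesssim V_k/\lambda_k^2\lesssim T/\Xi^2$. Since $\mathbb Ee^{-\xi}=1$, we also have $\mathbb E\xi\le\mathbb E\xi^2$.

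Bernstein's inequality now gives $\sum\xi\le O(T/\Xi)\le1/m$ outside a negligible event. So $\mathbb P_k$ is at most $e^{1/m}\mathbb P_{k-1}$ plus a measure of negligible mass. Iterating at most $m$ times proves (11).

### C.4 Bounded reweighting changes the score little

Let $I(t)=-\mathbb E\sum\ln r_t(Y_t)$, so that $0\le I(t)\le n\ln\coth t$. Let $\psi(x)=x-1-\ln x\ge(\sqrt x-1)^2$. For $t'<t$, the bridge identity gives $\mathbb E[r_{t'}(Y_{t'})\mid Y_t]=r_t(Y_t)$. Hence
$$I(t')-I(t)=\mathbb E\sum\psi\big(r_{t'}(Y_{t'})/r_t(Y_t)\big)\ge0.\tag{12}$$

Under the posterior of $X$ given $Y_t=y$, let $\Gamma$ be the covariance matrix of $\rho/r$. Put $\Psi=\sum_{i,k}\min\{\Gamma_{ik}^2,|\Gamma_{ik}|\}$. For $i\ne k$ we have $1+\Gamma_{ik}=r_t(y^k)[i]/r_t(y)[i]$. In (12), keep only the events $Y_{t'}=Y_t^k$ and let $t'\uparrow t$. This yields
$$|I'(t)|\ge\mathbb E\sum_{i\ne k}r[k]\,\psi(1+\Gamma_{ik}).$$
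Since $r[k]\gtrsim\tau$ and $\Gamma_{ii}\lesssim\tau^{-2}$,
$$\mathbb E\Psi\lesssim|I'(t)|/\tau+n/\tau^2.\tag{13}$$

Now let $0\le\zeta(X)\le3$ be any weight. Let $\mu_0$ and $\mu$ be the posterior means of $\zeta$ and of the vector $\zeta\rho/r$. Then
$$\sum(\sqrt\mu-\sqrt{\mu_0})^2\le S:=\sum\frac{(\mu-\mu_0)^2}{\mu+\mu_0}\le5\sqrt\Psi.\tag{14}$$
To see this, assume $\mu_0>0$ and put $\delta=(\mu-\mu_0)/(\mu+\mu_0)$. Then $|\delta|\le1$ and $\mu_0\|\delta\|_2^2\le S$. Also $S=\mathbb E[\zeta\sum\delta(\rho/r-1)]$. Apply Cauchy–Schwarz, and split the entries of $\Gamma$ according to whether $|\Gamma_{ik}|\le1$:
$$S^2\le3\mu_0\,\delta^\top\Gamma\delta\le3\mu_0\big(\|\delta\|_2^2\sqrt\Psi+\Psi\big)\le3S\sqrt\Psi+9\Psi .$$
Solving this quadratic inequality proves (14).

### C.5 Completing the proof

Fix $j<J$. Write $s=s_j$, $\bar r=\mathbb E[r\mid\mathcal F_j]$ and $r^0=r_{t+s}(a_j)$. Use the norm $(\mathbb E\sum r(\cdot)^2)^{1/2}$, and insert $\bar r^{-1/2}$ and $(r^0)^{-1/2}$ between $r^{-1/2}$ and $\sqrt{z_j}$. The triangle inequality gives
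$$\Phi_j\lesssim\mathbb E\sum\big(\sqrt{r/\bar r}-1\big)^2+\mathbb E\sum\big(\sqrt{\bar r/r^0}-1\big)^2+\mathbb E\sum\rho_j\big((r^0)^{-1/2}-\sqrt{z_j}\big)^2 .$$

*First term.* Since $h_j\le2s$, the point $Y_{t+2s}$ is independent of $(X,y)$ given $\mathcal F_j$. Thus $\mathbb E[\bar r\mid Y_{t+2s}]=r_{t+2s}(Y_{t+2s})$. By Jensen's inequality, the term is at most
$$\mathbb E\sum\psi(r/\bar r)=\mathbb E\sum\ln(\bar r/r)\le I(t)-I(t+2s).$$

*Second term.* It vanishes if $j>m+1$, by (5). Otherwise, replace $\rho_j$ by $\rho^0=k_{t+s}(X,a_j)$ in the formula $\bar r=\mathbb E[\rho_j\mid\mathcal F_j]$. Since $|\ln(\rho_j/\rho^0)|\lesssim s/\tau$, this costs a constant factor and an additive $O(ns/\tau)$. What remains is
$$\mathbb E_0\sum\Big(\sqrt{\mathbb E_0[Z\rho^0/r^0\mid\mathcal F_j]}-\sqrt{\mathbb E_0[Z\mid\mathcal F_j]}\Big)^2 .$$
This expression is subadditive in $Z$, so by (11) we may replace $Z$ by $\min\{Z,3\}$. Under $\mathbb P_0$, the posterior of $X$ is the ordinary posterior given $Y_{t+s}=a_j$. Apply (13) and (14) at time $t+s$, and use $s\gtrsim n^{-1/2}$. The resulting bound is
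$$O\big(\sqrt{|I'(t+s)|/\tau}+\sqrt n/\tau\big)\lesssim s\big(|I'(t+s)|+n/\tau\big).$$

*Third term.* For $j>m+1$, the pair $(X,a_j)$ has the ordinary forward law. For $j\le m+1$, use (11). Up to a negligible error, the term is at most a constant times
$$\mathbb E\sum\frac{(\sqrt{r_{t+s}}-\sqrt{\hat r_{t+s}})^2}{\hat r_{t+s}}(Y_{t+s})\lesssim\frac{\ell(t+s)}\tau .$$

Since $\tau s\gtrsim\eta^3$, we conclude that
$$\frac{\Phi_j}{s}\lesssim\frac{I(t)-I(t+2s)}s+|I'(t+s)|+\frac n\tau+\frac{\ell(t+s)}{\eta^3}.$$
Integrate over the times at which $j<J$, recalling that $s=2^{-j}\tau(t)$. By Fubini's theorem and a change of variables, the first two terms contribute $O(I(\eta))=O(nT)$. The third contributes $O(nT)$. The fourth contributes at most $\epsilon_{\rm score}^2/\eta^3\le n$, because $\epsilon_{\rm score}^2\le\eta$. Summing over the $O(T)$ levels proves the lemma. ∎

## Appendix D. Proof of Lemma 3.3

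We show that each of moves 1–4 sends $\alpha\pi$ to $\Lambda\pi$, so that its net inflow is $g\pi$. It suffices to work with the marginal of the variables that the move uses, because later variables are redrawn from their conditional law.

**Runs.** Let $\mathcal A$ be the generator of a run, including its stopping hazard. We verify that
$$\mathcal A^*\pi=-\alpha\pi.\tag{15}$$
Runs have bounded expected duration. So (15) implies that the run started from $\alpha\pi$, together with any boundary inflow, has signed occupation measure $\pi$.

For the time move, (15) is the identity $\partial_t\ln q_t=g$. The boundary inflow $q_{T_1}$ is supplied by $\dagger$. The move stops with measure $\lambda_0\pi$ and exits with law $q_\eta$.

For fine move $j$, flipping a bit multiplies the density of $(y,\mathcal F_j)$ by $r\kappa_j$, by (5). The flip inflow relative to $\pi$ is therefore $\sum(u_j+b_j\kappa_j)r$. The flip outflow is $\sum(u_j\kappa_j+b_j)$. Their difference is $g$. Thus (15) holds, and the stopping measure is $\lambda_j\pi$.

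For the coarse move, the flips contribute $\sum v_m(r-\kappa_{m+1})$. The lag $h_{m+1}$ decreases at speed $v_m$, and the gap $h_j-h_{j+1}$ increases at speed $u_j$. These speeds do not depend on the clocks. By (5), the deterministic motion contributes
$$\sum v_m(\kappa_{m+1}-1)-\sum_{j=1}^m\sum u_j(\kappa'_{j+1}-1)-\Lambda .$$
Since $v_m=\sum_{j\le m}u_j$, the total is $g-\Lambda$, which is (15).

There is no inflow at $\theta_j=1$, where the density vanishes. The outflow at $\theta_j=0$ is $2\lambda_j$ times the marginal of the earlier variables. The uniform reset and the redrawing turn this outflow into $\lambda_j(1-\theta_j)^{-1}\pi$. Summing over $j$ gives $\Lambda\pi$.

**Refreshes.** By (6), both $g$ and $\hat g$ have mean zero given $(y,\mathcal F_{j-1})$. The refresh therefore sends both $\alpha\pi$ and $\hat\alpha\pi$ to $\Lambda\pi$.

**Flips.** A flip inverts the corresponding entries of $r$ and $\kappa_J$, and multiplies $\pi$ by $r\kappa_J$. Under this operation $(Ar+A')\pi$ is symmetric and $f\pi$ is antisymmetric. The net inflow is $-\pi\sum f=G_J(\kappa_J)\pi$.

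**Summation.** For every $j\ge1$,
$$G_{j-1}(\kappa_j)-G_j(\kappa_j)=\sum\big[u_j(r-\kappa_j)+b_j(r\kappa_j-1)\big].$$
The $\kappa'$ terms cancel between the coarse move and the refreshes. The net inflows of moves 2–5 thus telescope to $G_{-1}(1)\pi=\pi\sum(1-r)$, which cancels the net inflow of the time move. At $\dagger$, inflow and outflow both equal one. ∎

## Appendix E. Proof of Lemma 3.4

Put $\mathcal D=\sum(\sqrt r-\sqrt{\hat r})^2$, so that $\mathbb E\mathcal D\le\ell(t)$. For each move, let
$$\Delta=\min\{(\alpha-\hat\alpha)^2/\hat\alpha,\ |\alpha-\hat\alpha|\}.$$
Then $(\sqrt{\alpha_+}-\sqrt{\hat\alpha})^2+\alpha_-\lesssim\Delta$ and $\hat\alpha\lesssim\alpha_++\Delta$.

### E.1 Forward error

**Runs.** Let $c$ be the coefficient vector of $r$ in $g$. It equals $1$, $v_m$ and $u_j+b_j\kappa_j$ for time, coarse and fine moves respectively. By (2), $0\le c\lesssim1/\eta$. Put $Q=\sum c^2r$.

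Let $g_X,Q_X$ denote $g,Q$ with $\rho$ in place of $r$. Their conditional means given the state are $g,Q$. We claim that, outside a negligible event,
$$|g_X|\le\Lambda/2,\qquad Q_X\lesssim\Lambda/\eta.\tag{16}$$

For the time move, condition on $X$. The entries of $\rho-1$ are independent and centered, with size and variance $O(1/\tau)$. Thus $|g_X|\lesssim T\sqrt n/\tau\le T\nu$. Since $Q_X=n+g_X$, (16) follows.

For the other runs, condition on $(X,\mathcal F_j)$. By (7) and (8), the level-$j$ part of $g_X$ is a sum of independent centered terms. They have size $O(M)$ and total variance $O(V_j)$. By (10), their sum is $O(T\lambda_j/\Xi)$.

The entries of $(u_j+b_j\kappa_j)^2\rho$ are also independent. They have size $O(\tau M^2)$ and total mean $O(\tau V_j)$, so their sum is $O(T\lambda_j/(\Xi\eta))$. For the coarse move, sum over $j$ using $v_m^2\le m\sum_{j\le m}u_j^2$. Since $\Xi=C_0T^2$, this proves (16).

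By Jensen's inequality, $\mathbb E(|g|-\Lambda/2)_+$ is negligible. In particular, **the mass of $R_-$ on runs is negligible.** Furthermore,
$$|g-\bar g|\le2\sqrt{Q\mathcal D}+\|c\|_\infty\mathcal D+(|g|-\Lambda/2)_+ .\tag{17}$$
Bound the first part quadratically and the other two linearly. By (16), $\mathbb E\Delta\lesssim\ell/\eta$ up to a negligible error.

**Refreshes.** Here $g-\hat g=\sum\beta_{j-1}(\hat r-r)(\kappa_{j-1}-\kappa_j)$. Its terms are conditionally independent and centered, and $\mathbb E[\kappa_j^2\mid y]\lesssim1/s_j$. Therefore
$$\mathbb E\Delta\le\frac{\mathbb E(g-\hat g)^2}{\lambda_0}\lesssim\frac{\ell}{\tau s_j\nu}\lesssim\frac\ell{\eta^3n}\le\frac\ell\eta.\tag{18}$$

**Flips.** We have $|\alpha-\hat\alpha|\le2A|r-\hat r|$ and $\hat\alpha\ge(\eta/\tau)A\hat r$. It follows that $\Delta\lesssim(\tau/\eta)A(\sqrt r-\sqrt{\hat r})^2$. Since $\mathbb E[A\mid y]\lesssim1/\tau$, all $n$ flips together contribute $O(\ell/\eta)$.

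**Entrance.** We have $|2^nq_{T_1}-1|\lesssim ne^{-2T_1}\lesssim\epsilon^2/n$, which contributes $O(\epsilon^4/n^2)$.

There are $O(T)$ runs and refreshes. Summing and integrating in $t$ gives $\mathrm{Hel}^2(F,R_+)+|R_-|\lesssim\mathcal E$.

### E.2 The backward measure

On refreshes, set $B=F$.

On flips, $R$ has density $f_-+(\eta/\tau)(Ar+A')$ with respect to $\pi$ at the head. Define $B$ by substituting $\hat r$ in this expression. The estimate for flips in E.1 applies unchanged.

For runs, let $\iota$ be the vector of flip inflow rates. Thus $\iota=cr$ for coarse and fine moves, and $\iota=0$ for time moves. At a flip, $\pi(\text{before})$ times the forward rate equals $\pi(\text{after})$ times the corresponding entry of $\iota$. Between flips, (15) says that
$$\frac d{ds}\ln\pi=\sum\iota+\alpha-(\text{total forward flip and stopping rate}).$$

Multiplying these identities along a run describes $R$ from its head. First draw the head from $\Lambda\pi$, or from $q_\eta$ for exits, and reverse the final redrawing. Then reverse the deterministic motion while flipping at rates $\iota$. Stop with the signed density $\alpha e^{-\int\alpha}$, and redraw the unused variables. A time move that reaches $T_1$ has weight $e^{-\int\alpha}$.

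Define $B$ by this description, with $\hat r$ in $\iota$ and with stopping hazard $\hat\alpha$. Define $B^\circ$ with the true $\iota$ and hazard $\alpha_+$.

Since $e^{-\int\alpha_+}\le e^{-\int\alpha}$, we have $B^\circ\le R_+$. The same identity, applied from an intermediate state to the head, shows that the occupation measure of $B^\circ$ is at most $\pi$. Its runs therefore terminate, so its mass equals the signed mass of $R$ on runs. Hence $|R_+-B^\circ|=|R_-|$ on runs.

For each type of run, Lemma A.1 now gives
$$\mathrm{Hel}^2(B,B^\circ)\lesssim\int\big(\|c\|_\infty\mathcal D+\Delta\big)\,d\pi .$$
Summing over types proves $\mathrm{Hel}^2(B,R_+)\lesssim\mathcal E$.

### E.3 Total mass

Write $\phi(x)=(\sqrt x-1)^2$, and set $z_{-1}=0$ and $\Phi_{-1}=n$. The update rule gives
$$u_j^2\lesssim\tau^{-1}\big(\sqrt{z_{j-1}}-\sqrt{z_{j-2}}\big)^2,\qquad b_j^2\lesssim\phi(z_{j-1}r)+\phi(z_{j-2}r).$$
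Therefore
$$\tau\,\mathbb E\sum u_j^2r+\mathbb E\sum b_j^2\lesssim\Phi_{j-1}+\Phi_{j-2}.\tag{19}$$
By (7), (8) and (19), $\sum_{j=0}^J\mathbb E\lambda_j\lesssim\Xi\Theta$. Each $\theta_j$ is independent of $\lambda_j$, and $\mathbb E(1-\theta_j)^{-1}=2$. So the runs have total mean rate $O(\Xi\Theta)$.

Suppose a coordinate first becomes inactive at level $k$. Its ratio $v/\beta$ then stays equal to $z_{k-2}$. The larger of $|z_{k-2}r-1|$ and $|z_{k-1}r-1|$ is at least $s_k/(3\eta)$. Consequently
$$|z_{k-2}r-1|\lesssim\frac\eta{s_k}\big[\phi(z_{k-2}r)+\phi(z_{k-1}r)\big].$$
Summing over $k$ shows that, for every $j$,
$$\mathbb E\sum_{\text{inactive at }j}|v_jr-\beta_j|\lesssim\Theta.\tag{20}$$

Consider refresh $j\ge2$. By (6), (9) and (20), the coordinates inactive at level $j-1$ contribute $O(\Theta)$ to $\mathbb E|g|$. The remaining terms are conditionally independent and centered. By (7), (9) and (19), their sum has second moment at most a constant times
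$$\frac1{s_j}\mathbb E\Big[\sum_{\rm active}\frac{(v_{j-1}r-\beta_{j-1})^2}r+\sum u_{j-1}^2r\Big]\lesssim\frac{\Phi_{j-2}+\Phi_{j-3}}{\tau s_j}\lesssim M\Theta\le\Theta^2 .$$
For $j=0,1$, the second moment is $O(n/\tau^2)$. Thus $\mathbb E|g|\lesssim\Theta$ for every refresh. By (18), the refreshes have total mean rate $O(\Xi\Theta+T\ell/\eta)$.

For flips, use $|x-1|\lesssim\eta+\phi(x)/\eta$ on active coordinates and (20) on the rest. Since $s_J\asymp\eta^2$, this gives $\mathbb E\sum|v_Jr-\beta_J|\lesssim\Theta$. By (9),
$$\mathbb E\sum|f|\le2\,\mathbb E\sum|v_Jr-\beta_J|\lesssim\Theta,\qquad\mathbb E\sum(Ar+A')=2\,\mathbb E\sum(v_Jr+\beta_J)\lesssim n+\Theta .$$
So the flips have total mean rate $O(\Theta+\ell/\eta)$. Lemma 3.2 now gives $|F|\lesssim\eta nT^4$.

Finally, each run has signed occupation measure $\pi$. By (9), the $R$-integral of the number of flips inside runs is
$$\int\mathbb E\sum(v_Jr+\beta_J-1)\,dt\lesssim nT^2 .$$
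Passing from $R$ to $R_+$ adds a negligible amount. ∎

## Appendix F. Proof of Lemma 3.5

Lemmas 3.3, 3.4 and A.2 show that $\overrightarrow F$, $\overleftarrow B$ and $\mathsf R$ are within squared Hellinger distance $O(\mathcal E)$ of each other. Failures and dummy edges have probability $O(\mathcal E)$. By (3) and (4), we may prove each of the required truncated bounds under any of the three laws.

**The form of $W$.** The density $W$ is the product of $dB/dF$ over the edges and $dF_{\rm out}/dB_{\rm in}$ over the intermediate states. Each state factor is a ratio of known rates.

The edge factor is one for a refresh. For a flip, it is $q_t(\text{head})/q_t(\text{tail})$ times a known quantity. By E.2, the factor for a coarse or fine run is
$$\exp\Big(\int(\bar g-\hat g)\,ds\Big)\prod_{\rm flips}\frac{\hat r[i]}{r[i]},$$
where each ratio is evaluated just after the flip. For a time move it is $\exp\int(\bar g-g)\,dt$, with an extra factor $2^nq_{T_1}(y)$ at the entrance.

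The true scores in these factors telescope. From now on, $g_t,\hat g_t,\bar g_t$ refer to the time move, and $y_t$ is the position of the walk as it passes time $t$. We obtain
$$W=\Pi\cdot2^nq_\eta(x)\exp\int_\eta^{T_1}\bar g_t(y_t)\,dt,$$
where $\Pi$ is computable with one additional query per edge and per flip inside a run.

**Estimating $q_\eta(x)$.** Run a fresh forward process from $Y_\eta=x$ up to time $T_1$. Along its path,
$$\ln\big(2^nq_\eta(x)\big)=\ln\big(2^nq_{T_1}(Y_{T_1})\big)+\sum_{\text{jumps }(t,i)}\ln r_t(Y_t)[i]-\int_\eta^{T_1}g_t(Y_t)\,dt .$$
Drop the first term, which is $O(\epsilon^2/n)$, and replace $r$ by $\hat r$.

When $x\sim q_\eta$, the error of this replacement is the log likelihood ratio of the learned and true reverse processes. Their KL divergence is at most $\epsilon_{\rm score}^2$. The standard inequality $\mathbb E_P|\ln(dP/dP')|\le\mathrm{KL}+\sqrt{2\,\mathrm{KL}}$ bounds the mean absolute error by $O(\epsilon_{\rm score})$.

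**Estimating the two time integrals.** Both integrals have the form $\int\tilde g_t(y_t)\,dt$, with $\tilde g\in\{\hat g,\bar g\}$ and a piecewise constant path. In both cases we may assume that $y_t$ has law at most $q_t$ plus a negligible measure. For the fresh path, this follows from $x\sim q_\eta$. For the walk, it holds under $\mathsf R$, by the occupation identity for time moves and the bound on $R_-$ in E.1.

Let $k=\lceil CT\rceil$ for a large constant $C$. Partition $[\eta,T_1]$ deterministically into cells of length $\asymp\tau/(nk^2)$. Split each cell $\mathcal I$ into pieces $\mathcal I'$ on which the path has a constant value $y$.

For each piece, independently choose a window of length $2|\mathcal I|$ uniformly among those containing $\mathcal I$. Let $p$ interpolate $t\mapsto\tilde g_t(y)$ at the $k$ Chebyshev nodes of this window. With $t'$ uniform in $\mathcal I'$, use the estimate
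$$\int_{\mathcal I'}p+|\mathcal I'|\big(\tilde g_{t'}(y)-p(t')\big).$$
It is unbiased and linear in $\tilde g$.

As in (17), write $\tilde g=g+e'+e''$, where $e'^2\lesssim n\mathcal D/\tau$ and $|e''|\le\mathcal D+(|g|-\lambda_0/2)_+$. We treat the three parts separately.

For complex $z$ within a small constant multiple of $\tau/n$ from $t$, the product formula for $P_z$ gives $|q_z(y)/q_t(y)-1|\le1/2$. Thus $g_z=\partial_z\ln q_z(y)$ is analytic and $O(n/\tau)$ on a disc of half that radius. Its interpolation error is negligible. The same bound shows that $q_{t'}\asymp q_t$ throughout each window.

Each Lagrange basis polynomial at Chebyshev nodes is bounded by two, and each node has density at most $1/|\mathcal I|$. Given the path, the errors due to $e'$ are independent and centered. Their total expected variance is therefore
$$O\Big(\int_0^Tk^2\cdot\frac\tau{nk^2}\cdot\frac n\tau\,\ell(t)\,dt\Big)=O(\epsilon_{\rm score}^2).$$
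The errors due to $e''$ have total mean absolute value $O(k\epsilon_{\rm score}^2)$. Both bounds hold up to negligible terms.

These estimates define $\tilde W$. Its truncated logarithmic error is
$$O\big(\epsilon_{\rm score}+T\epsilon_{\rm score}^2+\epsilon^2/n+\mathcal E\big)=O(\epsilon/T).$$
Under $\mathsf R$, there are $O(nT^3+\eta nT^4)$ pieces in expectation, and each costs $k+1$ queries. Together with the cost of $\Pi$, this is $O(nT^5)$. ∎

## Appendix G. Proof of Theorem 4.1

**The accepted point.** First ignore the abort rule. Given a path and $w$, the total acceptance probability is $(1-\eta/2)w\ge1/2$. The law of the accepted path is therefore proportional to $\mathbb E[w\mid\text{path}]\overrightarrow F$.

Let $w^*$ be the projection of $W$ onto $[1-\eta/2,1+\eta/2]$. Lemma 3.5 gives $\mathbb E|w-w^*|\lesssim\epsilon/T$. Since $\mathbb E(\sqrt W-1)^2\lesssim\mathcal E$,
$$\mathbb E|w^*-W|\le\mathbb E\big[|W-1|\,\mathbf 1\{|W-1|>\eta/2\}\big]\lesssim\min\{\sqrt{\mathcal E},\mathcal E/\eta\}.$$
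The singular part of $\overleftarrow B$ and the failure outcome have mass $O(\mathcal E)$. The exit point under $\overleftarrow B$ is drawn from $q_\eta$. By (3), the accepted point is within TV distance $O(\epsilon/\sqrt T)$ of $q_\eta$.

**Cost of steps 1 and 2.** Under $\mathsf R$, a walk has $O(\eta nT^4)$ moves in expectation. By (3) and (4), the same bound holds under $\overrightarrow F$ for the number of moves truncated at the abort threshold. Markov's inequality and Lemma 3.5 show that each abort has probability $O(\epsilon/T)$.

There are at most two trials in expectation. Each move costs $O(T)$ queries, and an audit occurs with probability $\eta$. The expected cost is thus $O(\eta nT^5)$. For large $T$, the total TV error so far is at most $\epsilon$.

**Step 3.** Write $S=\sum r_t$ and $\hat S=\sum\hat r_t$. When $\hat S>U_t$, truncation changes the score entropy by
$$S\ln(\hat S/U_t)+U_t-\hat S\le(S-U_t)_+\ln(\hat S/U_t).$$
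Bernstein's inequality for $\sum\rho$, followed by Jensen's inequality, shows that the right side has negligible mean. Girsanov's formula and Pinsker's inequality then bound the additional TV error by $\epsilon$.

The expected cost of this step is $\int_{\epsilon/n}^\eta U_t\,dt\lesssim\eta n+T^2$. Finally, $\mathrm{TV}(q_{\epsilon/n},q_*)\le\epsilon$, because a forward flip occurs by time $\epsilon/n$ with probability at most $\epsilon$. The total error is at most $3\epsilon$.

**Remaining cases.** If $n\le3$ or $T$ is bounded, run only step 3, starting from the uniform law at time $T_1$. The initialization error is at most $\epsilon$. The cost is $O(nT+T^2)$, which is within the stated bound. This proves (a).

Drawing a uniform point of a cell cannot increase TV distance, so Lemma 3.1 gives (b). ∎

## Appendix H. Proof of Theorem 4.2

Choose an integer $k$ uniformly in $[n/10,n/5]$. Let $q_*$ be the empirical law of $2^k$ independent uniform codewords.

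For a fixed query $(t,y)$, put $Z(x)=2^nP_t(x,y)$. Let $\mathbb E^*$ refer to $x\sim P_t(\cdot,y)$, and put $\rho=k_t(x,y)$. Given a threshold $0<w\le1$, call the query *quiet* if $Z\le w2^k$ for every codeword. The oracle returns the all-ones vector on quiet queries and the exact score otherwise.

By a union bound, a fixed query fails to be quiet with probability at most
$$\mathbb E_k\mathbb E^*\big[(2^k/Z)\,\mathbf 1\{2^k<Z/w\}\big]\lesssim1/(wn).\tag{21}$$

**Loss at small times.** Choose a constant $t_0>0$ such that $\mathbb E^*Z^{-1/2}\le2^{-n/4}$ for $t\le t_0$. By convexity of $D(\cdot\|1)$, the expected loss at such a time is at most
$$2^{k/2}\,\mathbb E^*\Big[Z^{-1/2}\sum D(\rho\|1)\Big]\lesssim n2^{n/10-n/4}\,t^{-1/2}\ln(1/t).$$
Its integral is $e^{-\Omega(n)}$.

**Loss at other times.** For $t\ge t_0$ we have $|\rho-1|\le c_t:=Ce^{-2t}$. Fix $k$, and put
$$E=\{Z\le w2^k\},\qquad p=\mathbb P^*(E),\qquad\bar p=\min\{p,1-p\},\qquad v=2^{-k}\mathbb E^*[Z\mathbf 1_E].$$
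Let $S_0$ and $S_i$ be the codeword averages of $Z\mathbf 1_E$ and $Z\mathbf 1_E(\rho[i]-1)$. On quiet queries, $2^nq_t=S_0$ and $r[i]-1=S_i/S_0$. Hence $\mathbb E\ell(t)\le\sum_i\mathbb E[S_i^2/S_0]$.

We have $\mathbb ES_0=p$, $\operatorname{Var}S_0\le v$, $\operatorname{Var}S_i\le c_t^2v$ and $|S_i|\le c_tS_0$. The sum $\sum(\rho-1)$ is centered and has fourth moment $O(n^2c_t^4)$. Symmetry and Hölder's inequality give
$$\sum_i(\mathbb ES_i)^2=\frac1n\Big(\mathbb E^*\Big[\mathbf 1_E\sum(\rho-1)\Big]\Big)^2\lesssim c_t^2\bar p^{3/2}.$$
Split on the event $S_0\ge p/2$, and use Chebyshev's inequality on its complement. This yields
$$\mathbb E\ell(t)\lesssim c_t^2\min\{np,\ \sqrt{\bar p}+nv/p\}.\tag{22}$$

Now average over $k$. Since $\log_2Z$ is a sum of $n$ independent bounded terms, Hoeffding's inequality gives $\mathbb E_k\sqrt{\bar p}\lesssim n^{-1/2}$. Values of $k$ with $p<n^{-2}$ contribute $O(c_t^2/n)$. For the others, let $F_Z$ be the distribution function of $Z$ under $\mathbb P^*$. Summing a geometric series gives
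$$\sum_{k:\,p\ge n^{-2}}\frac vp\le2w\,\mathbb E^*\frac1{\max\{F_Z(Z),n^{-2}\}}\lesssim w\ln n .$$
The expected total loss is therefore $O(n^{-1/2}+w\ln n)$.

**The term $n\epsilon_{\rm score}^2/\ln n$.** We may assume that $\epsilon_{\rm score}^2$ exceeds a large constant times $n^{-1/2}$, since otherwise the other term dominates. Take $w$ to be a small constant times $\epsilon_{\rm score}^2/\ln n$. Then the instance meets the loss bound with probability at least $0.9$.

Suppose the algorithm makes at most $N$ expected queries on every valid instance. With probability at least $0.9\cdot0.65>1/2$, it outputs a codeword within $10N$ queries.

Compare it with the execution that receives only all-ones answers. That execution is independent of the code, so it outputs a codeword with probability at most $2^{-4n/5}$. By (21), the two executions separate within $10N$ queries with probability $O(N/(wn))$. Hence $N\gtrsim wn$.

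**The term $\sqrt{n/\ln n}$.** This part is the critical-window argument of Xun and Price (2026) and Chen and Wang (2026). Take $w=1$. In addition, answer exactly whenever $t\ge t_0$ and $|k-\mathbb E^*\log_2Z|\le C_a\sqrt{n\ln n}$. A fixed query now has an answer other than all-ones with probability $O_a(\sqrt{\ln n/n})$.

Outside this window, Hoeffding's inequality gives either $p\le n^{-4a-4}$, or $p\ge1/2$ and $\bar p,v\le n^{-4a-4}$. By (22), the expected total loss is $o(n^{-2a})$. The same comparison of executions gives $N=\Omega_a(\sqrt{n/\ln n})$. ∎
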